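# Sharp conditions for the consistency of isotonic smoothing splines under sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An isotonic smoothing spline with a fixed penalty is shown to converge to the regression function, almost surely and uniformly, on the set of limit points of an arbitrary sequential design. The errors are martingale differences whose tails are dominated by those of a square integrable variable, and the observations may accumulate arbitrarily slowly. For general penalties, and observations selected from $n$ independent covariates, conditions for consistency are found and shown to be sharp. Without smoothing, the critical number of observations per interval is $\sqrt{n\log\log n}$ if the conditional variance is merely integrable, $n^{1/(2r-1)}$ for errors dominated in $L_r$, and $\log n$ for sub-Gaussian errors.

*Key words and phrases:* Isotonic regression; smoothing spline; sequential design; max–min formula; strong consistency.

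## 1. Introduction

When observations are selected in the light of earlier responses, an estimator may fail even though every interval is sampled infinitely often. Tantiyaswasdikul and Woodroofe (1994), cited below as TW, considered this problem for the isotonic smoothing spline with penalty $\alpha_n\int (f')^2$. Let $K_n(J)$ be the number of responses observed in an interval $J$ by stage $n$. Their Theorem 3 gives strong uniform consistency on interior compact sets under three assumptions: the nondecreasing regression function has a square integrable derivative; the conditional variance is integrable; and, for every nondegenerate $J$,

$$
\liminf_{n\to\infty} K_n(J)/n^p>0,\qquad \alpha_n\asymp n^q,\qquad p>\tfrac12,\quad 1-p<q<p. \tag{1}
$$

More is known when the design does not depend on the responses. Pal and Woodroofe (2007) used a Green's function to prove asymptotic normality of the spline, and Shen and Wang (2011) obtained uniform and boundary consistency for related monotone P-splines. For the unsmoothed estimator, see Hanson et al. (1973) on consistency, Christopeit and Tosstorff (1987) on stochastic regressors, and Mösching and Dümbgen (2020) on uniform rates. Adaptive selection brings new difficulties, as Goetz and Tewari (2019) showed for nearest neighbor rules. The general bounds for unconstrained kernel ridge regression under adaptive designs (Chowdhury and Gopalan, 2017) contain a factor which grows with the total sample size, and in the worst case over kernels it cannot be removed (Hu and Simchi-Levi, 2026).

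In this paper (1) is replaced by sharp conditions, and the nondecreasing regression function need only be continuous. Section 2 derives a max–min formula for the spline, and Section 3 applies it to consistency. Under the moment assumption of TW, it suffices that $\alpha_n=o(K_n(J))$ and that $K_n(J)$ be at least of order $\sqrt{n\log\log n}$. If the conditional tails of the errors are dominated in $L_2$, as when the errors are independent of the covariates, the required order drops to $n^{1/3}$. If also $\alpha_n$ stays away from zero, *no growth rate is required*; the convergence then includes the endpoints, and the design points may be chosen in any predictable way. A uniform rate of convergence is given too. Section 4 shows that the conditions cannot be weakened.

## 2. Derivation of a max–min formula

*The estimator.* Take the interval to be $[0,1]$; a change of scale only multiplies the penalty by a constant. Let $H$ be the space of absolutely continuous $f$ with $f'\in L_2$. Fix data $(x_i,y_i)$, $i=1,\dots,N$, and let $K$ count the $x_i$ with multiplicity. For $\alpha>0$, the isotonic smoothing spline $m$ minimizes

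$$
\sum_i [f(x_i)-y_i]^2+\alpha\int_0^1 (f')^2\,dt \tag{2}
$$

over nondecreasing $f\in H$. For $\alpha=0$, let $m$ be any nondecreasing function minimizing the sum of squares. Put $R(t)=\sum_{x_i\le t}[m(x_i)-y_i]$. Theorem 1 of TW shows that, for $\alpha>0$,

$$
R(1)=0,\qquad \alpha m'=R_+\quad\text{a.e.} \tag{3}
$$

*Weights.* Let $\alpha>0$. For a Borel set $A\subset[0,1]$, give $H_A=\{f\in H:f'=0\text{ a.e. off }A\}$ the inner product

$$
\langle f,h\rangle=\sum_i f(x_i)h(x_i)+\alpha\int f'h'\,dt .
$$

This is a Hilbert space on which evaluation at $x$ is continuous. Let $g_{A,x}\in H_A$ represent that evaluation.

**Lemma 1.** *Let $g=g_{A,x}$ and $\Gamma(t)=\sum_{x_i\le t}g(x_i)$. Then $g\ge0$, $\Gamma(1)=1$, and*

$$
\alpha g'=1_A\,(\Gamma-1_{[x,1]})\quad\text{a.e.} \tag{4}
$$

**Proof.** The function $g$ is the unique minimizer of $\langle f,f\rangle-2f(x)$ on $H_A$, and $|g|\in H_A$ has the same norm. So $g=|g|$. Next, $\Gamma(1)=\langle g,1\rangle=1$. It follows that, for every $f\in H$,

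$$
\sum_i g(x_i)f(x_i)-f(x)=-\int f'\,(\Gamma-1_{[x,1]})\,dt. \tag{5}
$$

For $f\in H_A$ the left side equals $-\alpha\int f'g'\,dt$. Since $f'$ is arbitrary in $L_2(A)$, (4) follows. □

The next result extends the classical max–min formula of isotonic regression (Robertson et al., 1988, Chapter 1). Chatterjee (2024) gives a different extension, to total variation penalties.

**Theorem 1.** *For $\alpha>0$ and $0\le x\le1$,*

$$
m(x)=\max_{A\subset[0,x]}\ \min_{B\subset[x,1]}\ \sum_i g_{A\cup B,x}(x_i)\,y_i,
$$

*and the maximum is attained at $A^*=\{R>0\}\cap[0,x]$.*

**Proof.** Let $g=g_{A\cup B,x}$. Since $R(1)=0$, we have $\sum_i g(x_i)[m(x_i)-y_i]=-\int Rg'\,dt$. Subtract (5) with $f=m$, and use (3) and (4), to get

$$
m(x)-\sum_i g(x_i)y_i=\frac1\alpha\int (R_+-R\,1_{A\cup B})(\Gamma-1_{[x,1]})\,dt .
$$

The integrand is nonnegative on $[0,x)$ and vanishes there if $A=A^*$. It is nonpositive on $(x,1]$ and vanishes there if $B=B^*=\{R>0\}\cap[x,1]$. So $(A^*,B^*)$ is a saddle point with value $m(x)$. □

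**Lemma 2.** *Let $\alpha\ge0$ and $0\le x\le v\le 1$, with $K[x,v]>0$ if $\alpha=0$. There is a $g\ge0$ which is nondecreasing on $[0,x]$, constant on $[x,v]$ and nonincreasing on $[v,1]$, such that $\sum_i g(x_i)=1$, $\alpha|g(s)-g(t)|\le|s-t|$ for all $s,t$, and*

$$
m(x)\le\sum_i g(x_i)y_i,\qquad \sum_i g(x_i)(x_i-v)_+\le\alpha g(x). \tag{6}
$$

*Likewise, if $0\le u\le x$, with $K[u,x]>0$ if $\alpha=0$, there is such a function with $[u,x]$ in place of $[x,v]$, for which*

$$
m(x)\ge\sum_i g(x_i)y_i,\qquad \sum_i g(x_i)(u-x_i)_+\le\alpha g(x). \tag{7}
$$

**Proof.** For $\alpha>0$, take $g=g_{A^*\cup[v,1],x}$ and apply Lemma 1 and Theorem 1. The second sum in (6) is $\int_v^1(1-\Gamma)\,dt=\alpha[g(v)-g(1)]$.

For $\alpha=0$, let $x'$ be the smallest design point in $[x,v]$. By the classical max–min formula, $m(x')$ is at most the average response over some interval $[s,v]$, and we may take $s\le x$. Since $m(x)\le m(x')$, the function $g=1_{[s,v]}/K[s,v]$ has the required properties.

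The reflection $(x,y)\mapsto(1-x,-y)$ gives (7). □

## 3. Consistency under sequential designs

*The model.* Let $\mu$ be continuous and nondecreasing on $[0,1]$, and let $(\mathcal F_i)_{i\ge0}$ be a filtration. A *sequential design* consists of $\mathcal F_{i-1}$-measurable variables $X_i\in[0,1]$ and $\delta_i\in\{0,1\}$. The response $Y_i=\mu(X_i)+\varepsilon_i$ is $\mathcal F_i$-measurable, with $E(\varepsilon_i\mid\mathcal F_{i-1})=0$, and it is observed when $\delta_i=1$.

The *covariate model* of TW is the case in which the $(X_i,Y_i)$ are independent and identically distributed, and $\delta_i$ is a function of $X_i$ and the earlier data. In that model we take

$$
\mathcal F_i=\sigma(X_1,X_2,\dots;\,Y_1,\dots,Y_i),
$$

so that all of the covariates are $\mathcal F_0$-measurable. Three conditions on the errors will be considered.

- $(V)$ The covariate model holds and $E\varepsilon_1^2<\infty$. This is the assumption of TW.
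- $(M_r)$, where $r\ge2$. There is a $\xi\ge0$ with $E\xi^r<\infty$ and $P(|\varepsilon_i|>t\mid\mathcal F_{i-1})\le P(\xi>t)$ for all $i,t$.
- $(G)$ For some $\sigma>0$, $E(e^{\lambda\varepsilon_i}\mid\mathcal F_{i-1})\le e^{\sigma^2\lambda^2/2}$ for all $i,\lambda$.

Let $m_n$ be the spline fitted to the responses observed by stage $n$. Its penalty $\alpha_n\ge0$ may depend on the data in any way. Put

$$
K_n(I)=\sum_{i\le n}\delta_i1\{X_i\in I\},\qquad S_n(I)=\sum_{i\le n}\delta_i\varepsilon_i1\{X_i\in I\},
$$

and write $K_n=K_n[0,1]$, $S_n=S_n[0,1]$ and $\ell_n=\sqrt{n\log\log n}$.

*A basic inequality.* Let $\Delta_n(v,k,\alpha)$ be the supremum of $|\int g\,dS_n|$ over all $g$ which are nondecreasing on $[0,v]$, nonincreasing on $[v,1]$, and satisfy

$$
0\le g\le 1/k,\qquad \int g\,dK_n\le1,\qquad \alpha|g(s)-g(t)|\le|s-t|.
$$

It is nonincreasing in $k$ and in $\alpha$. Let $\omega$ be the least concave majorant of the modulus of continuity of $\mu$. Then $\omega$ is continuous and nondecreasing on $[0,\infty)$, and $\omega(0)=0$.

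Suppose that $u\le x\le v$ and $K_n[u,v]>0$, with $u=x$ if $\alpha_n=0$. Reading $0/0$ as $0$, we have

$$
m_n(x)-\mu(x)\le\omega\Big(v-u+\frac{\alpha_n}{K_n[u,v]}\Big)+\Delta_n(v,\kappa,\alpha_n),\qquad
\frac1\kappa=\frac1{K_n[u,v]}+\frac{x-u}{\alpha_n}. \tag{8}
$$

To see this, take $g$ from (6). On $[u,v]$ it is at least $g(x)-(x-u)/\alpha_n$, so $g(x)\le1/\kappa$. Hence $\int(t-x)_+g(t)\,K_n(dt)\le v-x+\alpha_n/\kappa$. Now use $\mu(t)-\mu(x)\le\omega((t-x)_+)$ and Jensen's inequality.

Reflection preserves all of the assumptions, so only upper bounds for $m_n-\mu$ need be proved below.

For $\eta>0$, let

$$
W(I)=\sup_{n\ge0}\,\{|S_n(I)|-\eta K_n(I)\}.
$$

Given $v$, let $I_t=[t,v]$ for $t<v$ and $I_t=(v,t]$ for $t\ge v$. Write $W_t=W(I_t)$ and $W_*=W([0,v])+W((v,1])$.

**Lemma 3.** (i) *If $|S_n(I)|\le\eta[K_n(I)+k]$ for all intervals $I$ containing $v$, then $\Delta_n(v,k,0)\le2\eta$.*

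(ii) *For $\alpha>0$,*

$$
\sup_n\Delta_n(v,k,\alpha)\le3\eta+\frac{W_*}{k}+\frac1\alpha\int_0^1(W_t-\eta k)_+\,dt. \tag{9}
$$

**Proof.** For (i), write $g=\int_0^{g(v)}1\{g>s\}\,ds$; each level set is an interval containing $v$. For (ii), write instead

$$
g=g(0)1_{[0,v]}+g(1)1_{(v,1]}+\int_0^1 1_{I_t}\,|g'(t)|\,dt .
$$

This gives $|\int g\,dS_n|\le\eta\int g\,dK_n+W_*/k+\int W_t|g'(t)|\,dt$. Now use $W_t\le\eta k+(W_t-\eta k)_+$, together with $\int|g'|\le2/k$ and $|g'|\le1/\alpha$. □

Thus smoothing replaces a supremum over intervals by an integral over fixed intervals. On a fixed interval $S_n(I)$ is a martingale, whatever the design.

*Bounds for the noise.* The following standard inequality (cf. Fuk and Nagaev, 1971; Freedman, 1975) is included for completeness.

**Lemma 4.** *Let $\chi_i\in\{0,1\}$ be $\mathcal F_{i-1}$-measurable, with $\sum_i\chi_iE(\varepsilon_i^2\mid\mathcal F_{i-1})\le\nu$, where $\nu$ is $\mathcal F_0$-measurable. For $b,\lambda,z>0$,*

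$$
P\Big\{\sup_n\sum_{i\le n}\chi_i\min(\varepsilon_i,b)\ge z\ \Big|\ \mathcal F_0\Big\}\le\exp(-\lambda z+\nu e^{\lambda b}/b^2).
$$

**Proof.** For $y\le b$, $e^{\lambda y}\le1+\lambda y+y^2e^{\lambda b}/b^2$. The variable $\min(\varepsilon_i,b)$ has nonpositive conditional mean, and its square is at most $\varepsilon_i^2$. Apply the maximal inequality to the resulting exponential supermartingale. □

Suppose that $(M_r)$ holds and $\sum_i\chi_i\le k$. Given $\eta>0$, let $\gamma=\eta/(2r)$, and apply Lemma 4 to $\pm\varepsilon_i$ with $b=\gamma k$ and $\lambda=(\log k)/b$. For $k\ge1$ this gives

$$
P\Big\{\sup_n\Big|\sum_{i\le n}\chi_i\varepsilon_i\Big|>\eta k,\ \ \sup_i\chi_i|\varepsilon_i|\le\gamma k\Big\}\le 2e^{E\xi^2/\gamma^2}k^{-2r}. \tag{10}
$$

Also, $\sum k^rP(\xi>\gamma k)<\infty$ when $k$ runs over the powers of two.

**Proposition 1.** *Assume $(M_r)$. For any sequential design, any $v$ and any $c>0$,*

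$$
\sup_n\Delta_n(v,k,ck^{2-r})\to0\quad\text{a.s. as }k\to\infty .
$$

**Proof.** Fix $0<\eta\le1$ and a nonrandom interval $I$. We first bound $EW(I)^{r-1}$; for random walks, the finiteness of this moment is due to Kiefer and Wolfowitz (1956).

Call a power of two $k$ *bad* if $|S_n(I)|>\eta k/2$ for some $n$ with $K_n(I)\le k$. Apply (10), with $\eta/2$ in place of $\eta$, to the indicators of the first $k$ observations in $I$. Then

$$
P(k\text{ is bad})\le kP(\xi>\gamma k)+Ck^{-2r},
$$

where $\gamma$ and $C$ do not depend on $I$ or $k$.

If $W(I)>w\ge1$, then $|S_n(I)|>\eta\max\{w,K_n(I)\}$ for some $n$. The least power of two which is at least this maximum is then bad. So $W(I)^{r-1}\le1+\sum_{k\text{ bad}}k^{r-1}$, and $EW(I)^{r-1}$ is bounded uniformly in $I$.

By Fubini's theorem, $W_*<\infty$ and $\int W_t^{r-1}dt<\infty$ a.s. Moreover,

$$
k^{r-2}(W_t-\eta k)_+\le\eta^{2-r}W_t^{r-1}1\{W_t>\eta k\}.
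$$

By dominated convergence, the right side of (9) with $\alpha=ck^{2-r}$ tends to $3\eta$ a.s. Let $\eta\downarrow0$ along a sequence. □

**Proposition 2.** *Assume $(M_r)$ and the covariate model. For any $v$ and any $C>0$,*

$$
\max_{n\le Ck^{2r-1}}\Delta_n(v,k,0)\to0\quad\text{a.s. as }k\to\infty .
$$

**Proof.** Let $k$ be a power of two, let $N=\lceil Ck^{2r-1}\rceil$, and let $F$ be the distribution function of $X_1$. Before stage $i$, list the $k$ largest of the $X_j\le v$ with $j<i$ and $\delta_j=1$, filling vacant places with $-1$. Let $T_i$ be the smallest entry. Call $i$ a *record* if $\delta_i=1$ and $T_i<X_i\le v$. We claim that

$$
E\,\#\{\text{records }i\le N\}\le2\sqrt{Nk}. \tag{11}
$$

For $k=1$ this is the order found by Samuels and Steele (1981) for the sequential selection of an increasing subsequence. As in Gnedin (1999), the proof uses a constraint on a sum.

The sum of $F$ over the list lies in $[0,k]$. It changes only at records, where it increases by $F(X_i)-F(T_i)$. So at most $k/w$ records have an increment exceeding $w$. Since $X_i$ is independent of $T_i$, and $P\{F(X_i)\le y\}\le y$ for $y\ge0$,

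$$
P\{X_i>T_i,\ F(X_i)\le F(T_i)+w\}\le w.
$$

The expectation in (11) is therefore at most $k/w+Nw$. Taking $w=\sqrt{k/N}$ proves the claim.

Fix $\eta>0$, and take $\gamma$ as in (10). The event that $i$ is a record belongs to $\mathcal F_{i-1}$. So by (11), the probability that $|\varepsilon_i|>\gamma k$ at some record $i\le N$ is $O(k^r)P(\xi>\gamma k)$.

For each $j\le N$ with $X_j\le v$, let $\chi_i$ indicate the first $k$ observations in $[X_j,v]$ among stages $i\le N$. These stages are all records, and $\chi_i$ is predictable because $X_j$ is $\mathcal F_0$-measurable. The probabilities in (10), summed over $j$, total $O(1/k)$.

Both bounds are summable over the powers of two, and the part of $[0,1]$ to the right of $v$ is treated symmetrically. Hence, a.s., for all large powers of two $k$ and all intervals $I$ containing $v$,

$$
|S_n(I)|\le2\eta k\qquad\text{if }n\le Ck^{2r-1}\text{ and }K_n(I)\le k .
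$$

For an arbitrary large $k$ and $n\le Ck^{2r-1}$, apply this with the least power of two which is at least $\max\{k,K_n(I)\}$. It gives $|S_n(I)|\le4\eta[K_n(I)+k]$, and Lemma 3(i) completes the proof. □

**Proposition 3.** *Assume $(G)$. For any sequential design, any $v$, and any $k,\alpha,\Lambda>0$,*

$$
P\Big\{\sup_n\Delta_n(v,k,\alpha)>6\sigma\sqrt{\Lambda/k}\Big\}\le\Big(4+\frac{k}{\alpha\Lambda}\Big)e^{-2\Lambda}. \tag{12}
$$

*In the covariate model, for each $\eta>0$, a.s. for all large $n$ and all intervals $I$,*

$$
|S_n(I)|\le\eta K_n(I)+2\sigma^2\eta^{-1}\log n. \tag{13}
$$

**Proof.** The processes $\exp\{2\eta[\pm S_n(I)-\eta K_n(I)]/\sigma^2\}$ are supermartingales. So $P\{W(I)>w\}\le2e^{-2\eta w/\sigma^2}$ for every $\mathcal F_0$-measurable interval $I$. Applying this to the intervals $[X_i,X_j]$, $i,j\le n$, gives (13) by the Borel–Cantelli lemma.

For (12), take $\eta=\sigma\sqrt{\Lambda/k}$ in (9). Then $P(W_*>2\eta k)\le4e^{-2\Lambda}$ and $E(W_t-\eta k)_+\le\sigma^2\eta^{-1}e^{-2\Lambda}$. By Markov's inequality, the last term of (9) exceeds $\eta$ with probability at most $ke^{-2\Lambda}/(\alpha\Lambda)$. □

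The last bound sharpens Proposition 1 of TW, in which the normalization is $n^{1/2+\beta}$.

**Proposition 4.** *Assume $(V)$, and let $\tau=E\varepsilon_1^2$. Then, with the supremum taken over intervals,*

$$
\limsup_{n\to\infty}\ \sup_I|S_n(I)|/\ell_n\le26\sqrt\tau\quad\text{a.s.}
$$

**Proof.** We may suppose that $\tau>0$. Let $N$ be a power of two, let $\sigma_i^2=E(\varepsilon_i^2\mid X_i)$, and put

$$
\nu=\sum_{i\le N}\sigma_i^2,\qquad Q=\nu+\sum_{i\le N}\varepsilon_i^2,\qquad L=\lceil(\log N)^{10}\rceil,\qquad b=\frac{\sqrt N}{(\log N)^2}.
$$

By the strong law, $Q\le3\tau N$ for all large $N$, a.s.

Arrange $1,\dots,N$ in increasing order of $X_i$. Isolate the indices at which the running sum of the $\sigma_i^2$ first reaches $\nu/L,2\nu/L,\dots,\nu$. This cuts the list into at most $2L+1$ blocks, which are $\mathcal F_0$-measurable. Every block other than a singleton has $\sum\sigma_i^2\le\nu/L$.

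For a set $U$ of indices, let $T(U)=\max_{n\le N}|\sum_{i\in U,\,i\le n}\delta_i\varepsilon_i|$. For $n\le N$, $|S_n(I)|$ is at most twice the maximum of $T$ over the initial segments of the list. Each such segment consists of complete blocks, possibly followed by an initial part of a block which is not a singleton.

First let $U$ be an initial segment made of complete blocks. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ (Bercu and Touati, 2008) shows that

$$
\exp\sum_{i\in U,\,i\le n}\delta_i\big[\lambda\varepsilon_i-\tfrac12\lambda^2(\varepsilon_i^2+\sigma_i^2)\big]
$$

is a supermartingale. So $P\{T(U)>z,\ Q\le3\tau N\}\le2e^{-z^2/(6\tau N)}$. With $z=9\sqrt\tau\,\ell_N$, these probabilities total $O((\log N)^{-3})$ over the segments in question.

Next condition on $\mathcal F_0$ and suppose that $\nu\le3\tau N$, so that $\rho=\nu/(Lb^2)=O((\log N)^{-6})$. By conditional independence and Chebyshev's inequality, the probability that some block has two indices with $|\varepsilon_i|>b$ is at most $(2L+1)\rho^2=O((\log N)^{-2})$. Apply Lemma 4 to $\pm\varepsilon_i$, with $\lambda=1/b$ and $z=2b\log N$, on each of the at most $N$ initial parts $U$ of blocks which are not singletons. The exceptional probabilities total $O(1/N)$. Outside these events, every such part has

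$$
T(U)\le2b\log N+\max_{i\le N}|\varepsilon_i|\le2b\log N+\sqrt Q .
$$

All of the probabilities are summable over the powers of two. Hence $\max_{n\le N}\sup_I|S_n(I)|\le(18\sqrt\tau+o(1))\ell_N$ a.s. The result follows, since $18\sqrt2<26$. □

*Uniform consistency.* The first theorem places no condition on the design. Let $D$ be the random set of $x$ such that $K_n(U)/\alpha_n\to\infty$ for every neighborhood $U$ of $x$ in $[0,1]$. This set is compact. If $\alpha_n$ is a positive constant, $D$ is the set of limit points of the sequence of observed design points.

**Theorem 2.** *Assume $(M_2)$, and suppose that $\liminf\alpha_n>0$ a.s. Then, for any sequential design,*

$$
\sup_{x\in D}|m_n(x)-\mu(x)|\to0\quad\text{a.s.},
$$

*where an empty supremum is zero. In particular, if $\alpha_n=\alpha>0$ and the observed design points are dense, then $m_n\to\mu$ uniformly on $[0,1]$ a.s.*

**Proof.** Work on the event that Proposition 1, with $r=2$, holds for all rational $v$ and $c$. Fix a rational $c$ with $0<c<\liminf\alpha_n$, and let $x_n\to x\in D$. Take a rational $v>x$, or $v=1$ if $x=1$. For $h>0$ let $u=\max(x-h,0)$.

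For large $n$, (8) applies at $x_n$ with $\kappa\ge c/(2h)$. Also $\alpha_n/K_n[u,v]\to0$. Thus

$$
\limsup_{n\to\infty}\,[m_n(x_n)-\mu(x_n)]\le\omega(v-x+h)+\sup_n\Delta_n\big(v,c/(2h),c\big).
$$

Let $h\downarrow0$ and then $v\downarrow x$. The right side tends to zero, and reflection gives the lower bound. Uniformity follows from the compactness of $D$. □

The second theorem allows small or zero penalties. Part (a) contains Theorem 3 of TW.

**Theorem 3.** *In the covariate model, suppose that, a.s. for every nondegenerate interval $J\subset[0,1]$, the sequence $k_n=K_n(J)$ satisfies*

$$
k_n\to\infty,\qquad \alpha_n/k_n\to0. \tag{14}
$$

*Suppose also that one of the following holds, again a.s. for every such $J$:*

(a) *the errors satisfy $(V)$, and $\liminf k_n/\ell_n>0$;*

(b) *the errors satisfy $(M_r)$, and*

$$
\liminf_{n\to\infty}\Big(\frac{k_n^{2r-1}}{n}+\alpha_nk_n^{r-2}\Big)>0; \tag{15}
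$$

(c) *the errors satisfy $(G)$, and, with $1/0=\infty$,*

$$
\min\{\log n,\ \log^+(1/\alpha_n)\}=o(k_n). \tag{16}
$$

*Then $m_n\to\mu$ uniformly on compact subsets of $(0,1)$ a.s.*

**Proof.** Let $x<v$ be rationals in $(0,1)$, and let $k_n=K_n[x,v]$. By (8) with $u=x$,

$$
m_n(x)-\mu(x)\le\omega(v-x+o(1))+\Delta_n(v,k_n,\alpha_n).
$$

Suppose that the last term tends to zero a.s. Letting $v\downarrow x$ and reflecting then gives convergence at every rational in $(0,1)$. Local uniformity follows because $m_n$ is monotone and $\mu$ is continuous. It remains to treat the last term.

(a) Given $\eta>0$, write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $\varepsilon_i1\{|\varepsilon_i|\le M\}$ centered at its conditional mean given $X_i$. Choose $M$ so that $26(E\varepsilon_1''^2)^{1/2}<\eta$. The proofs of (13) and Proposition 4 use only the predictability of the $\delta_i$, so these results apply to $\varepsilon_i'$ and $\varepsilon_i''$ respectively. Hence $|S_n(I)|\le\eta[K_n(I)+\ell_n]$ for all $I$ and all large $n$, a.s. Since $\ell_n=O(k_n)$ and $\eta$ is arbitrary, Lemma 3(i) gives the result.

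(b) For some rational $c>0$, depending on the sample point, each large $n$ satisfies $\alpha_n\ge ck_n^{2-r}$ or $n\le k_n^{2r-1}/c$. Apply Proposition 1 to the former $n$ and Proposition 2 to the latter.

(c) Given $\eta>0$, use (12) with $\Lambda=\eta^2k/\sigma^2$ and $\alpha=e^{-\Lambda}$. The probabilities are summable over the integers $k$. So $\Delta_n(v,k_n,\alpha_n)\le6\eta$ for all large $n$ with $\alpha_n\ge e^{-\eta^2k_n/\sigma^2}$. By (16), every other large $n$ has $\log n\le\eta^2k_n/(2\sigma^2)$. For these $n$, (13) and Lemma 3(i) give the bound $2\eta$. □

*A rate of convergence.* For Lipschitz $\mu$ and $N$ well spread, nonadaptive design points, the unsmoothed estimator has uniform rate $(\log N/N)^{1/3}$ away from the boundary (cf. Mösching and Dümbgen, 2020). The spline has this rate under sequential designs and up to the boundary, however slowly $K_n$ grows with $n$.

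**Theorem 4.** *Assume $(G)$, let $\mu$ be Lipschitz, and put $h_n=(\log K_n/K_n)^{1/3}$. Consider any sequential design with $K_n\to\infty$ a.s. Suppose that for some $c>0$, a.s. for all large $n$,*

$$
c\le\frac{\alpha_n}{K_nh_n^2}\le\frac1c,\qquad K_n(J)\ge cK_nh_n\ \text{ for all intervals }J\subset[0,1]\text{ of length }h_n .
$$

*Then $\sup_{0\le x\le1}|m_n(x)-\mu(x)|=O(h_n)$ a.s.*

**Proof.** By (12) with $\alpha=1$ and $\Lambda=3\log k$, a.s. for all large integers $k$,

$$
\max_{0\le j\le k}\ \sup_n\Delta_n(j/k,k,1)\le6\sigma\sqrt{3\log k/k}.
$$

Take $k=\lfloor cK_nh_n/2\rfloor$. Given $x$, let $u=\min(x,1-h_n)$, and let $v$ be the least multiple of $1/k$ with $v\ge u+h_n$. For large $n$ we have $\alpha_n\ge1$ and, in (8), $\kappa\ge k$. The argument of $\omega$ is at most $h_n+1/k+h_n/c^2$. So both terms in (8) are $O(h_n)$, uniformly in $x$. □

## 4. Necessity of the conditions

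*Prescribed rates.* Let $\alpha_n\ge0$ be nonrandom. Let $k_n\to\infty$ be nonrandom, with $k_0=0$ and $k_n-k_{n-1}\in\{0,1\}$. Say that a rule $(\delta_i)$ *has rate $k_n$* if $\liminf K_n(J)/k_n>0$ a.s. for every nondegenerate $J$.

**Theorem 5.** *In each case below there are a covariate model with uniform $X_i$, linear $\mu$ and errors of the stated kind, and a rule of rate $k_n$, for which the conclusion of Theorem 3 fails with probability one:*

(o) *(14) fails, and the errors are zero;*

(a) *$k_n=o(\ell_n)$, and the errors satisfy $(V)$;*

(b) *(15) fails for a given $r\ge1$, and the errors are independent of the covariates with finite $r$th moment;*

(c) *(16) fails, and the errors are symmetric signs, independent of the covariates.*

**Proof.** Call stage $i$ *scheduled* if $k_i>k_{i-1}$. Except in (a), every scheduled response is observed, which ensures rate $k_n$. In (a), (b) and (c), further responses are observed during periods $(n_{j-1},n_j]$, $j\ge1$, where $n_0=0$.

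(o) Let $\mu(x)=x$, and observe only at scheduled stages. Consider a subsequence on which $\alpha_n\ge ck_n>0$. There $0\le m_n\le1$, by Theorem 1. Differentiating (2) along $f=tm_n$ at $t=1$ gives

$$
\alpha_n\int(m_n')^2\,dt\le\sum_{i\le n}\delta_i|m_n(X_i)-X_i|.
$$

Locally uniform convergence would make the right side $o(k_n)$. It would also give $\int(m_n')^2\ge[m_n(\frac34)-m_n(\frac14)]^2\to\frac14$, a contradiction.

(a) Let $E_0\subset[\frac13,\frac23]$ be closed and nowhere dense, with Lebesgue measure $|E_0|>0$. Choose disjoint sets $E_j\subset E_0$ of measure $p_j/s_j^2$, where $p_j=2^{-j}|E_0|$, $s_j=4^{q_j}$, and the integers $q_j$ are chosen recursively below. Let $\mu=0$. Let the error be $N(0,s_j^2)$ when $X_i\in E_j$, $j\ge1$, and zero otherwise. Then $E\varepsilon_1^2=\sum p_j<\infty$.

Put $n_j=s_j^4$. Observe at a scheduled stage if $X_i\notin E_0$, and at any stage of period $j$ if $X_i\in E_j$. This rule has rate $k_n$, since $J\setminus E_0$ has positive measure for every nondegenerate $J$.

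Fix $j$, drop it from the notation, and let $q\to\infty$. Put $t_l=4^ls^3$ for $0\le l\le q$; for large $q$ these stages lie in period $j$. By Chebyshev's inequality, with probability tending to one, the number of $i\le t_l$ with $X_i\in E_j$ is within ten percent of $pt_l/s^2$ for every $l$. Given such covariates, the $q$ increments $S_{t_l}-S_{t_{l-1}}$ are independent centered normal variables with variances at least $pt_l/2$. With probability tending to one, one of them exceeds $\sqrt{\log q}$ standard deviations. Since $\log\log t_l=\log q+O(1)$, some $n\in\{t_0,\dots,t_q\}$ then satisfies

$$
|S_n|\ge\tfrac13\sqrt p\,\ell_n,\qquad K_n\le k_n+n_{j-1}+2\sqrt n=o(\ell_n).
$$

So $q_j$ may be chosen to make $|S_n|\ge K_n>0$ at some stage of period $j$, with probability at least $1-2^{-j}$.

At such a stage, apply Lemma 2 with $g$ constant on $[\frac13,\frac23]$. Its value there is at least $1/K_n$. So $m_n(\frac23)\ge1$ if $S_n>0$, and $m_n(\frac13)\le-1$ if $S_n<0$. One of these occurs infinitely often, a.s.

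(b) Since (15) fails, the $n_j$ can be chosen so that $k=k_{n_j}$, $\alpha=\alpha_{n_j}$ and $L=\lceil8^jk^{r-1}\rceil$ satisfy

$$
k>n_{j-1},\qquad L\alpha\le k,\qquad 2^{j+2}kL^2\le n_j .
$$

Let $Y_i$ be independent of $X_i$, equal to $k_{n_j}$ with probability $4^{-j-1}k_{n_j}^{-r}$ for each $j\ge1$, and zero otherwise. Then $\mu=EY_1\le EY_1^r=1/12$.

In period $j$, divide $[0,\frac12)$ into $L$ cells of length $w=1/(2L)$. Use the unscheduled stages to collect $k$ responses from the leftmost cell, then $k$ from the next cell, and so on. Stop as soon as one of these responses equals $k$.

The period has at least $n_j/2$ unscheduled stages, and a complete sweep needs $2kL^2$ on average. So the search fails with probability at most

$$
4kL^2/n_j+\exp(-4^{-j-1}k^{1-r}L)\le2^{-j}+\exp(-2^{j-2}).
$$

Hence it succeeds for all large $j$, a.s.

Let $x$ be the point at which the search stops, and let $n=n_j$. The interval $[x-w,1]$ contains at most $k$ scheduled observations, at most $k$ from earlier periods, and at most $2k$ from this sweep. Take $g$ from (7) with $u=x$. Then

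$$
1=\int g\,dK_n\le4kg(x)+\alpha g(x)/w\le6kg(x).
$$

All responses are nonnegative, so $m_n(\frac12)\ge m_n(x)\ge kg(x)\ge1/6$, whereas $\mu\le1/12$.

(c) Let $\mu=0$. Since (16) fails, there is a $\theta\in(0,1)$ such that $n\ge e^{2\theta k_n}$ and $\alpha_n\le e^{-2\theta k_n}$ for infinitely many $n$. Choose the $n_j$ among these so that $k=k_{n_j}$, $\alpha=\alpha_{n_j}$ and $d=\lfloor\theta k\rfloor$ satisfy

$$
d\ge j(1+n_{j-1}),\qquad n_j\ge4k,\qquad 3^d\max(\alpha,1/n_j)\le2^{-j}.
$$

In period $j$, start with the interval $[0,\frac12]$ and perform the following step $d$ times. Wait for an unscheduled $X_i$ in the middle third of the current interval, and observe $Y_i$. Pass to the left third if $Y_i=1$, and to the right third if $Y_i=-1$.

The expected number of unscheduled stages needed is at most $3^{d+1}$, and at least $n_j/2$ are available. By Markov's and Hoeffding's inequalities, a.s. for all large $j$ the search ends in time and yields at least $d/3$ positive responses. Let $[u-w,u]$ be the final interval, where $w=3^{-d}/2$. The positive responses of the search lie in $[u,\frac12]$, and the negative ones in $[0,u-w]$.

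Take $g$ from (7) with $x=\frac12$ and $n=n_j$. Since $K_n\le3k$, its maximum satisfies $1/(3k)\le g(\frac12)\le3/d$. The weighted sum in (7) has four parts:

- The positive responses of this search contribute at least $d/(9k)$.
- Its negative responses have total weight at most $\alpha g(\frac12)/w\to0$.
- Responses from earlier searches have total weight at most $3n_{j-1}/d\to0$.
- The scheduled responses contribute $o(1)$. Their sums over intervals are uniformly $o(k)$ by the Glivenko–Cantelli theorem, the level sets of $g$ are intervals, and $g\le3/d$.

Therefore $\liminf_j m_{n_j}(\frac12)\ge\theta/9$ a.s. □

*Consequences.* Each of (14), (15) with $r\ge2$, and (16) passes from $k_n$ to $K_n(J)$ under a rule of rate $k_n$. So the spline is consistent for all such rules and all covariate models satisfying $(M_r)$ if and only if (14) and (15) hold. Under $(G)$ the same is true of (14) and (16). Under $(V)$ alone, $\ell_n$ cannot be replaced by any sequence of smaller order. Theorem 5(b), with $r<2$ and a constant penalty, also shows that the second moment in Theorem 2 cannot be replaced by a lower one.

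**Example.** Let $k_n\asymp n^p$ with $0<p\le1$, and let $\alpha_n\asymp n^q$ with $q$ real. Under the moment assumption of TW, the exact region of consistency is

$$
q<p\quad\text{and}\quad p>\tfrac12,
$$

so the lower bound on $q$ in (1) is not needed. For errors independent of the covariates and of finite variance, the exact region is

$$
q<p\quad\text{and}\quad\big(\,p\ge\tfrac13\ \text{ or }\ q\ge0\,\big).
$$

Thus for $p<\frac13$ the ordinary isotonic estimator can be inconsistent, while the spline with any fixed $\alpha>0$ converges uniformly on the whole interval.
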